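# Predictive Limits for Choosing among Nonconvex Penalties in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a single estimator can predict as well as least squares with the best penalty, if the competing penalties need not be convex. We consider fixed designs with columns of norm at most $\sqrt n$, Gaussian noise of known variance, a bounded signal-to-noise ratio, and prediction at the design points. The competitors are global minimizers over a box $[-B,B]^p$. Their penalty may be any nondecreasing function of $|\beta_j|$ with at most $k$ convex or concave pieces. This includes ridge regression, the LASSO, the elastic net, SCAD, MCP and best subset selection, at all values of their tuning parameters.

For fixed $k\ge2$ and $B$ a fixed power of $n$ no smaller than $n^3$, we prove that the worst-case regret can be made to vanish if and only if $\log p=o(n^{1/4})$. Below this threshold, a posterior mean whose prior depends only on the design matches every such penalty with leading constant one. No sparsity or eigenvalue condition is needed. At or above the threshold, there are designs on which no estimator matches the best penalty, even up to a constant factor. For concave penalties alone, $p$ may be doubly exponential in $o(\sqrt n)$. The positive results establish existence and do not give an efficient algorithm.

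*MSC:* Primary 62J07; secondary 62C20, 62C10.

## 1. Penalty Selection and Prediction

The first widely used shrinkage methods for linear models, ridge regression and the LASSO [19], have convex penalties. Convexity makes the fitted values stable, but it also biases large coefficients. Nonconvex penalties such as SCAD [9] and MCP [23] were introduced to remove that bias. Heavy tailed priors lead to further penalties that are convex near zero and concave in the tails. A user must therefore choose the shape of a function as well as a tuning parameter.

Dustin, Clarke and Clarke [8] argue that the oracle property is too common to guide this choice and that prediction should guide it instead. They compare standard convex and nonconvex methods, and they construct penalties from the data with a genetic algorithm. In their examples, the constructed method does at least as well as every standard one. Here we ask when a guarantee of that kind is possible for any procedure.

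More formally, let $y=\mu+\xi\in\mathbb R^n$ and let $X$ be an $n\times p$ design matrix. A penalty $f$ gives the fitted values $h_f(y)=X\hat b$, where $\hat b$ minimizes

$$
Q_f(b)=\tfrac12\|y-Xb\|^2+\sum_{j=1}^p f(|b_j|),\qquad b\in[-B,B]^p. \tag{1.1}
$$

The risk of an estimator $\hat\mu$ is $R(\hat\mu,\mu)=E\|\hat\mu-\mu\|^2$. Our benchmark is $\inf_f R(h_f,\mu)$, the risk obtained by someone who knows $\mu$ and uses that knowledge to choose $f$.

This benchmark is well understood for linear estimators; see Kneip [13], Leung and Barron [15], and Bellec and Yang [2]. For orthogonal designs, empirical Bayes methods compete with all coordinatewise rules [11]. Tuning by Stein's unbiased risk estimate is studied in [20, 5]. The closest result for general designs is due to Bellec and Zhang [3], who give oracle inequalities for selecting among finitely many Lipschitz estimators. That covers finite lists of convex penalties. With a nonconvex penalty, $h_f$ can jump under an arbitrarily small change in either $y$ or $f$.

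Another line of work finds optimal convex penalties for Gaussian or rotationally invariant random designs when the distribution of the coefficients is known [1, 6, 10, 18]. To our knowledge, no earlier result covers an infinite-dimensional class of nonconvex penalties without conditions on the correlations in the design.

Our first contribution is such a result. For penalties with a bounded number of convex or concave pieces, one posterior mean attains the benchmark up to $o(n)$ whenever $\log(npB)=o(n^{1/4})$. The main observation is that all near-minimizers of (1.1) have, on average, nearly the same inner product with $\mu$, even when they are far from one another.

Our second contribution is that the exponent $1/4$ is exact. Once $\log p$ is of order $n^{1/4}$ and $B\ge n^3$, the benchmark cannot be attained on all designs. This holds already for penalties that are convex up to some point and constant afterwards.

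Our third contribution concerns concave penalties, such as SCAD and MCP. For these, the number of variables enters our bound only through $\log\log p$. However, some bound on the coefficients is necessary.

Sec. 2 states the conditions and the results. Sec. 3 discusses their scope and the origin of the exponent. All proofs are in the Supplement, Sec. 4.

## 2. Theoretical Results

Throughout, $C$ and $c$ are positive absolute constants unless we say otherwise. The noise variance is known, and we choose units in which it equals one.

**Condition 1.** The noise is $\xi\sim N(0,I_n)$, and $\mu$ lies in $\Theta=\{\mu:\|\mu\|^2\le n\}$.

**Condition 2.** The design $X$ is deterministic, its columns have norm at most $\sqrt n$, and $B\ge1$.

**Condition 3.** The penalty $f:[0,B]\to[0,\infty)$ is nondecreasing and lower semicontinuous, with $f(0)=0$.

**Condition 4.** The interval $[0,B]$ can be partitioned into at most $k$ intervals, on each of which $f$ is convex or concave.

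Let $\mathcal F_k$ be the class of penalties satisfying Conditions 3 and 4, and let $\mathcal F_{\rm cv}\subset\mathcal F_1$ consist of the concave ones.

- $\mathcal F_{\rm cv}$ contains the LASSO, SCAD, MCP, capped $L^1$, logarithmic and $L^q$ penalties, $0\le q\le1$.
- $\mathcal F_1$ also contains ridge, the elastic net, and the unshifted, unweighted polynomial penalties of [8].
- $\mathcal F_2$ contains the penalties that come from Student $t$ priors.

Condition 1 does not require the linear model to be correct. Condition 3 ensures that (1.1) has a minimizer. The fitted values of any minimizer are a subgradient of the convex function

$$
U_f(y)=\tfrac12\|y\|^2-\min_b Q_f(b)=\max_b\Big\{\langle y,Xb\rangle-\tfrac12\|Xb\|^2-\sum_jf(|b_j|)\Big\}. \tag{2.1}
$$

Hence $h_f(y)$ is unique for almost every $y$. We define the minimax regret of a class $\mathcal F$ by

$$
\mathcal R(\mathcal F)=\sup_X\ \inf_{\hat\mu}\ \sup_{\mu\in\Theta}\ \frac1n\Big\{R(\hat\mu,\mu)-\inf_{f\in\mathcal F}R(h_f,\mu)\Big\},
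$$

where $X$ ranges over the $n\times p$ designs satisfying Condition 2.

### 2.1 Matching the Best Penalty

Our main positive result is the following.

**Theorem 2.1.** *Assume Conditions 1 and 2. There is a prior on $\Theta$, depending only on $X$, $B$ and $k$, whose posterior mean $\hat\mu$ satisfies, for all $\mu\in\Theta$,*

$$
\frac1nR(\hat\mu,\mu)\le\frac1n\inf_{f\in\mathcal F_k}R(h_f,\mu)+C\left(\frac{k^4\log^4(2npB)}{n}\right)^{1/8}.
$$

For concave penalties the dependence on $p$ nearly disappears.

**Theorem 2.2.** *Assume Conditions 1 and 2. There is a prior on $\Theta$, depending only on $X$ and $B$, whose posterior mean $\hat\mu$ satisfies, for all $\mu\in\Theta$,*

$$
\frac1nR(\hat\mu,\mu)\le\frac1n\inf_{f\in\mathcal F_{\rm cv}}R(h_f,\mu)+C\left(\frac{\log^4(2nB)}{n}\right)^{1/8}+C\,\frac{\log\log(3np)}{\sqrt n}.
$$

For the proofs see Sec. 4.1.

### 2.2 When the Best Penalty Cannot Be Matched

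The next result applies to every estimator, whatever its computational cost, and to every leading constant.

**Theorem 2.3.** *For each $C_0\ge1$ there are $c_0>0$ and $n_0$ such that the following holds whenever $n,p\ge n_0$ and $B\ge n^3$. There is a design satisfying Condition 2 such that, under Condition 1, every estimator $\hat\mu$ has*

$$
R(\hat\mu,\mu)\ge C_0\inf_{f\in\mathcal F_2}R(h_f,\mu)+c_0\min\{n,\log^4p\}
$$

*at some $\mu=X\beta\in\Theta$ with $\beta\in[-B,B]^p$. This remains true if the infimum is restricted to penalties of the form $\min\{\lambda,g\}$ with $g$ convex.*

Since $\mathcal F_2\subset\mathcal F_k$ for $k\ge2$, Theorems 2.1 and 2.3 give the threshold.

**Corollary 2.1.** *Fix $k\ge2$ and let $n\to\infty$ with $B\ge n^3$ and $\log B=o(n^{1/4})$. Then*

$$
\mathcal R(\mathcal F_k)\to0\quad\text{if and only if}\quad\log p=o(n^{1/4}).
$$

Finally, the dependence on $B$ cannot be removed, even for concave penalties and polynomially many variables.

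**Theorem 2.4.** *There are absolute constants $c,C>0$ such that $\mathcal R(\mathcal F_{\rm cv})\ge c$ whenever $n\ge C$, $p\ge n^C$ and $\log B\ge C\sqrt n\log n$.*

For the proofs see Secs. 4.2 and 4.3.

## 3. Discussion

Under Conditions 1–4, the goal proposed in [8] is attainable over a wide range of dimensions. In particular, when $p$ and $B$ are polynomial in $n$, one prior predicts asymptotically as well as every penalty in $\mathcal F_k$. The goal stops being attainable uniformly over designs at $\log p\asymp n^{1/4}$. This is much earlier than the boundary $\log p\asymp n$ familiar from sparse estimation. The obstruction is statistical, so a better search over penalties cannot remove it.

The results have several limitations.

- The priors in Theorems 2.1 and 2.2 are least favorable priors. We do not know how to compute them efficiently, and their posterior means need not have the form (1.1).
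- The competitors are global minimizers with squared error loss. Local solutions, data-dependent weights and location shifts are not covered.
- The risk is measured at the design points.
- The designs in the lower bounds are specially constructed, so a particular design may be much easier.
- The threshold is exact, but the rate below it is open. When $\log(nB)=O(\log p)$ and $\Gamma=\log^4p/n\le1$, our bounds are of orders $\Gamma$ and $\Gamma^{1/8}$.

We end with a heuristic for the exponent. In $n$ Gaussian observations, the transition from reliable recovery of a discrete signal to failure takes place over a window of about $\sqrt n$ bits [16]. Thus $\sqrt n$ bits of advice can change the risk by order $n$, and a penalty chosen with knowledge of $\mu$ can carry such advice. At relative precision $\eta$, its shape holds about $\eta^{-1/2}$ bits at each of about $\log p$ scales. The objective has size $n$, so advice that changes it by $\sqrt n$ corresponds to $\eta=n^{-1/2}$. The two amounts of information agree when $n^{1/4}\log p=\sqrt n$.

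## 4. Supplement: Proofs from Sec. 2

### 4.1 Upper Bounds, Sec. 2.1

Comparison with $b=0$ gives $\|y-h_f(y)\|\le\|y\|$. Hence $\|h_f(y)\|\le2\|y\|$ and $E\|h_f\|^2\le8n$.

The first lemma takes the place of continuity of $h_f$. It uses the fact that a small Gaussian shift is hard to detect, which is also the basis of the fluctuation bounds in [7].

**Lemma 1.** *Let $b(y)\in[-B,B]^p$ be measurable and satisfy $Q_f(b(y))\le\min Q_f+\tau(y)$. Put $g(y)=Xb(y)$. Then for $\mu\in\Theta$ and $0<\alpha\le1$,*

$$
E\langle h_f-g,\mu\rangle\le4n\alpha+\frac{\sqrt n\,E\tau}{\alpha}.
$$

*Proof.* Assume $\mu\ne0$ and put $u=\mu/\|\mu\|$. By (2.1),

$$
\begin{aligned}
U_f(y-\alpha u)&\ge U_f(y)-\tau(y)-\alpha\langle g(y),u\rangle,\\
U_f(y)&\ge U_f(y-\alpha u)+\alpha\langle h_f(y-\alpha u),u\rangle .
\end{aligned}
$$

Adding these gives $\langle g(y),\mu\rangle\ge\langle h_f(y-\alpha u),\mu\rangle-\sqrt n\,\tau(y)/\alpha$.

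The likelihood ratio of the law of $y-\alpha u$ to that of $y$ has variance $e^{\alpha^2}-1\le2\alpha^2$. By the Cauchy–Schwarz inequality,

$$
\big|E\langle h_f(y-\alpha u)-h_f(y),\mu\rangle\big|\le(8n^2)^{1/2}(2\alpha^2)^{1/2}=4n\alpha.\qquad\square
$$

The second lemma combines Wald's least favorable prior argument [22] with Stein's identity [17].

**Lemma 2.** *For any bounded estimators $g_1,\dots,g_M$, there is a prior on $\Theta$ whose posterior mean $m$ satisfies*

$$
R(m,\mu)\le\min_jR(g_j,\mu)+\sqrt n\,(\log M+\sqrt2),\qquad\mu\in\Theta .
$$

*Proof.* The function $r(\mu)=\min_jR(g_j,\mu)$ is continuous. Let $J=J(\mu)$ be the first index attaining the minimum. For a prior $\Pi$ on $\Theta$, let $V(\Pi)$ be its Bayes risk minus $\int r\,d\Pi$.

*Step 1.* Fix $\Pi$. For indices of positive probability, put $m_j=E(\mu\mid y,J=j)$ and $w_j=P(J=j\mid y)$, and put $m=E(\mu\mid y)$. Differentiating the Gaussian mixture densities gives $\nabla\log w_j=m_j-m$, which is bounded. Also $E\|m_J-\mu\|^2\le\int r\,d\Pi$. Applying Stein's identity conditionally on $\mu$, we obtain

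$$
V(\Pi)\le E\|m-\mu\|^2-E\|m_J-\mu\|^2=E\langle m_J-m,\mu\rangle=E\big[\langle\xi,\mu\rangle\log w_J(y)\big].
$$

For $x\ge0$,

$$
P(w_J\le e^{-x}/M)=E\sum_jw_j1\{w_j\le e^{-x}/M\}\le e^{-x}.
$$

So $\log w_J$ has $L^2$ norm at most $\log M+\sqrt2$, and $V(\Pi)\le\sqrt n(\log M+\sqrt2)$.

*Step 2.* The functional $V$ is an infimum of weakly continuous functionals, one for each $\Theta$-valued estimator. It therefore attains its maximum at some prior $\Pi$. Fix $\mu$, and let $m^\epsilon$ be the posterior mean under $\Pi_\epsilon=(1-\epsilon)\Pi+\epsilon\delta_\mu$. Then

$$
V(\Pi)\ge V(\Pi_\epsilon)\ge(1-\epsilon)V(\Pi)+\epsilon\{R(m^\epsilon,\mu)-r(\mu)\}.
$$

Thus $R(m^\epsilon,\mu)-r(\mu)\le V(\Pi)$. As $\epsilon\to0$, $m^\epsilon\to m$ pointwise and boundedly, which proves the lemma. $\square$

We next discretize the penalties. Put $L=\log(2npB)$ and $G=\lceil npB\rceil$, and let $\mathcal G=\{iB/G:0\le i\le G\}$. On this grid define

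$$
\psi_f(x)=\min\{f(x),10n\}+1/p .
$$

**Lemma 3.** *For $0<\eta\le1$, the class $\mathcal F_k$ has a partition into $M$ cells, with $\log M\le CkL(L+\eta^{-1/2})$, such that $\psi_f\le(1+\eta)\psi_{\tilde f}$ on $\mathcal G$ whenever $f$ and $\tilde f$ lie in the same cell.*

*Proof.* Cut $\mathcal G$ into runs of consecutive points so that, on each run:

1. $\psi_f$ is convex or concave;
2. $\psi_f$ takes values in $[2^i,2^{i+1})$ for one integer $i$;
3. the increments of $\psi_f$ are either all at most $1/(pG)$ or all within a factor two of one another.

The first requirement needs at most $k$ cuts. The second needs $O(L)$ cuts, since $\psi_f$ is monotone with values in $[1/p,10n+1]$. The third needs $O(kL)$ cuts, since the increments are monotone on each convex or concave piece and are at most $10n$.

On a run of $r+1\ge2$ points, every increment is at most $2^{i+1}/r$. Rescale the run to $[0,1]$ and interpolate $2^{-i}\psi_f$ linearly. The result is convex or concave, is 2-Lipschitz, and takes values in $[1,2]$. A one-point run is treated as a constant function. By Bronshtein's theorem [4], these functions can be partitioned into at most $\exp(C\eta^{-1/2})$ classes of diameter $\eta$ in the supremum norm.

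For each run, record its endpoints, the integer $i$ and the class. The number of possible records satisfies the stated bound. If $f$ and $\tilde f$ have the same record, then $|\psi_f-\psi_{\tilde f}|\le\eta2^i\le\eta\psi_{\tilde f}$ on each run. $\square$

**Proof of Theorem 2.1.** We may assume $n\ge100$ and $kL\le n^{1/4}$, since otherwise the point mass at zero suffices. Put

$$
\alpha^2=kL/n^{1/4},\qquad\eta=\alpha^2/\sqrt n .
$$

Then $1/n\le\eta\le1/10$ and $L\le\eta^{-1/2}$.

*Step 1: one estimator for each cell.* Call $b$ a grid vector if every $|b_j|$ lies in $\mathcal G$. For such vectors put

$$
\bar Q_f(b)=\tfrac12\|y-Xb\|^2+\sum_j\psi_f(|b_j|),
$$

and let $\bar q_f$ be the minimum of $\bar Q_f$. We always have $\bar Q_f\le Q_f+1$, with equality when $\bar Q_f\le10n$.

Choose a representative $\tilde f$ of each cell in Lemma 3. If $\|y\|^2>8n$, set $b(y)=0$. Otherwise let $b(y)$ minimize $\|Xb\|$ among the grid vectors satisfying

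$$
\bar Q_{\tilde f}(b)\le(1+\eta)^2(\bar q_{\tilde f}+4), \tag{4.1}
$$

with ties broken lexicographically. Put $g(y)=Xb(y)$.

*Step 2: comparison with any $f$ in the cell.* Suppose $\|y\|^2\le8n$, and write $q_f=\min Q_f\le4n$. Round a minimizer of $Q_f$ toward zero to get a grid vector $b^\circ$. This does not increase the penalty, and it moves the fitted values by at most $p(B/G)\sqrt n\le n^{-1/2}$. Hence

$$
q_f+1\le\bar q_f\le\bar Q_f(b^\circ)\le q_f+5 .
$$

The functions $\bar Q_f$ and $\bar Q_{\tilde f}$ are within a factor $1+\eta$ of each other. So $b^\circ$ satisfies (4.1), and therefore

$$
\|g(y)\|^2\le\|Xb^\circ\|^2\le\|h_f(y)\|^2+C .
$$

Moreover, (4.1) gives $\bar Q_f(b(y))\le(1+\eta)^4(q_f+9)\le10n$. It follows that $Q_f(b(y))\le q_f+C\eta n$.

When $\|y\|^2>8n$, the bound on $\|g\|^2$ is trivial and $Q_f(0)\le q_f+\|y\|^2/2$. This event has probability at most $e^{-cn}$. Lemma 1 thus applies with $E\tau\le C\eta n$, and

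$$
R(g,\mu)-R(h_f,\mu)=E(\|g\|^2-\|h_f\|^2)+2E\langle h_f-g,\mu\rangle\le Cn\alpha .
$$

*Step 3: combining the cells.* Apply Lemma 2 to the $M$ estimators from Step 1. The additional risk is at most

$$
C\sqrt n\,kL\eta^{-1/2}=Cn^{3/4}kL/\alpha=Cn\alpha .
$$

Since $\alpha=(k^4L^4/n)^{1/8}$, the theorem follows. $\square$

**Proof of Theorem 2.2.** Take a minimizer of $Q_f$, and fix its fitted values and a closed orthant containing it. The vectors in the box and this orthant with those fitted values form a polytope. The penalty is concave on this polytope, so one of its vertices also minimizes $Q_f$. A vertex has at most $n$ coordinates outside $\{0,\pm B\}$. The rounding in Step 2 therefore works with the coarser grid $G=\lceil n^2B\rceil$.

Put $L_0=\log(2nB)$ and $\psi_1=\psi_f(B/G)$. By concavity, $\psi_f$ takes values in $[\psi_1,G\psi_1]$ on $\mathcal G\setminus\{0\}$, and its increments are at most $\psi_1$. Repeat the proof of Lemma 3 on $\mathcal G\setminus\{0\}$, with $\psi_1/G$ in place of $1/(pG)$.

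There are now $O(L_0)$ runs. The integer $i$ of the first run has $O(\log(3np))$ possible values, and the others differ from it by $O(L_0)$. Hence

$$
\log M\le CL_0(L_0+\eta^{-1/2})+C\log\log(3np).
$$

The rest of the proof is unchanged, with $L_0$ in place of $kL$. $\square$

### 4.2 A Coding Problem

The lower bounds use a sparse superposition code, as in Joseph and Barron [12]. We choose its size just above the capacity of the Gaussian channel. A suitable penalty will then reduce its effective size to just below capacity.

Fix a small $\epsilon\in(0,1)$, a large $K\ge1$, and an integer $A\ge20$ that is large in terms of $\epsilon$. All limits are as $d\to\infty$ with these constants fixed. Put

$$
\mathcal C=\frac d2\log16,\quad H=\lceil K\sqrt d\,\rceil,\quad q=d^A,\quad s=\Big\lfloor\frac{\mathcal C-H/2}{\log q}\Big\rfloor,\quad\lambda=10\log q,\quad T=12 .
$$

Thus $H=o(s)$ and $s=O(d/\log d)$.

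Let $Z$ have independent $N(0,(15/s)I_d)$ columns, arranged in $s$ sections. Each of the first $H$ sections has $q$ columns labeled 0 and $q$ columns labeled 1. Each remaining section has $q$ columns.

A *message* selects one column from each section, and its *codeword* is the sum of the selected columns. Draw a message uniformly. Call its columns *true* and all other columns *wrong*. Let $\nu$ be its codeword, and let $\ell\in\{0,1\}^H$ be the labels of its first $H$ columns. We observe $Y=\nu+\zeta$, where $\zeta\sim N(0,I_d)$.

Both $\|\zeta\|^2$ and $\|Y\|^2/16$ are $\chi^2_d$. Let $\mathcal T$ be the event that both lie within $H/500$ of $d$. For large $d$ we have $P(\mathcal T^c)\le4e^{-cK^2}$. We will also use the standard bounds $P(\chi^2_r>2r+3x)\le e^{-x}$, from [14], and $P(\chi^2_d\le xd)\le(ex)^{d/2}$.

**Lemma 4.** *If $K$ and $d$ are large, every estimator $\hat\nu(Z,Y)$ has $E\|\hat\nu-\nu\|^2\ge d/32$.*

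*Proof. Step 1.* We show that, with probability $1-o(1)$, every other message whose codeword is within $\sqrt d/2$ of $\nu$ has its codeword strictly farther from $Y$ than $\nu$ is.

If a message differs from the true one in $w=xs$ sections, the difference $\Delta$ of the codewords is $N(0,30xI_d)$. For $x\le1/2$, the probability that its codeword is at least as close to $Y$ is at most

$$
Ee^{-\|\Delta\|^2/8}=(1+7.5x)^{-d/2}\le22^{-xd/2}\le q^{-1.1w}.
$$

There are at most $(2qs)^w$ such messages, and $\sum_{w\ge1}(2sq^{-0.1})^w\to0$.

For $x>1/2$, we have $P(\|\Delta\|^2\le d/4)\le(e/60)^{d/2}$. The total number of messages is $M=q^s2^H\le16^{d/2}2^H$, and $16e/60<1$. A union bound completes the step.

*Step 2.* Decode by choosing, among the codewords within $\sqrt d/4$ of $\hat\nu$, the one closest to $Y$. By Step 1, this decoder is correct with probability at least $P(\|\hat\nu-\nu\|^2\le d/16)-o(1)$.

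We now use the standard strong converse argument [21]. On $\mathcal T$, the log ratio of the $N(\nu,I_d)$ density to the $N(0,16I_d)$ density at $Y$ is

$$
\mathcal C+\|Y\|^2/32-\|\zeta\|^2/2\le\mathcal C+H/500 .
$$

For each $Z$, the decoding regions are disjoint. Hence the probability that $\mathcal T$ holds and the decoder is correct is at most $e^{\mathcal C+H/500}/M$. This tends to zero because $\log M\ge\mathcal C+0.19H$.

Thus $P(\|\hat\nu-\nu\|^2\le d/16)\le4e^{-cK^2}+o(1)\le1/2$. $\square$

Let $S$ be a set of columns meeting every section, and put $m(S)=|S|-s$. Let $\varphi(S)$ count the sections $j\le H$ in which $\ell_j=0$ and $S$ has exactly one column, that column being labeled 1.

**Lemma 5.** *With probability at least $1-4e^{-cK^2}-o(1)$, the following holds. Let $S$ meet every section, let $b$ be supported in $S$ with the same coefficient sum in every section, and let $W\ge T\varphi(S)$. If*

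$$
\tfrac12\|Y-Zb\|^2+\lambda m(S)+W\le\tfrac12\|\zeta\|^2+H/300, \tag{4.2}
$$

*then $\|Zb-\nu\|^2+W\le24\epsilon d$.*

*Proof. Step 1: projections on true columns.* For a set $I$ of $r=xs$ sections, let $\Pi_I$ be the projection on the span of their true columns, and put $Y_I=Y-\Pi_IY$. Write $Y=z_I+Y'$, where $z_I$ is the sum of those columns. The vector $Y'$ is isotropic Gaussian with variance at most 16 and is independent of those columns.

Union bounds show that, with probability $1-o(1)$, for all $I$,

$$
\|z_I\|^2\le(15+o(1))xd,\qquad\|\Pi_IY'\|^2\le128\,r\log d\le180\,xd/A .
$$

The first bound uses $2^s=e^{o(d)}$. For each nonempty $I$, the second fails with probability at most $d^{-2r}$.

The function $16^{-x}$ is strictly convex and agrees with $1-15x/16$ at $x=0$ and $x=1$. So there is $\delta=\delta(\epsilon)>0$ such that

$$
1-(15/16+\delta)x\ge16^{-(1-\delta)x}
$$

at $x=1-\epsilon$, and hence on all of $[0,1-\epsilon]$. Take $A\ge2/\delta$, and so large that the preceding bounds give $\|\Pi_IY\|^2\le(15/16+\delta)x\|Y\|^2$ on $\mathcal T$. Since $16^{d/(2s)}=q^{1+o(1)}$, we obtain

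$$
\big(\|Y\|^2/\|Y_I\|^2\big)^{d/2}\le q^{(1-\delta+o(1))r}\qquad\text{for }r\le(1-\epsilon)s. \tag{4.3}
$$

*Step 2: most true columns lie in $S$.* Condition on the message, the true columns and $\zeta$. Assume $\mathcal T$, (4.3), and $\sum_j\ell_j\le0.55H$. The last event has probability $1-o(1)$.

Fix $S$ and write $m=m(S)$. Let $I$ be the set of sections whose true column lies in $S$, and suppose $r=|I|\le(1-\epsilon)s$. Designate one column of $S$ in each section as its base column, taking the true one when possible. Let $\varphi_0$ count the sections $j\le H$ with $\ell_j=0$ whose base column is labeled 1. Then $\varphi(S)\ge\varphi_0-m$.

Put $D_0=d+H/100$ and $\Lambda=(\lambda-T)m+T\varphi_0$. Inequality (4.2) implies

$$
\|Y-Zb\|^2\le D_0-2\Lambda\le D_0e^{-2\Lambda/D_0}. \tag{4.4}
$$

In particular, only sets with $m=O(d/\log d)$ need be considered.

Because the section sums of $b$ are equal, $Zb$ lies in the span of the true columns indexed by $I$ and $m'$ further vectors, where $1\le m'\le2m+1$. These are the wrong columns of $S$ in sections where $S$ has several columns, together with the sum of all its other wrong columns, if any. They are independent isotropic Gaussian vectors.

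The squared distance from $Y$ to this span is therefore $\|Y_I\|^2\beta$, where $\beta\sim{\rm Beta}(u+1,m'/2)$ and $u=(d-r-m'-2)/2\ge d/3$. Markov's inequality gives

$$
P(\beta\le x)\le x^uE\beta^{-u}=x^u\,\frac{\Gamma(u+1+m'/2)}{\Gamma(u+1)\Gamma(1+m'/2)}\le d^{m'}x^u .
$$

Since $\|Y_I\|^2\le16D_0$ and $2u/D_0\ge1/2$, the probability that (4.4) holds for some $b$ is at most

$$
16\,(4d)^{2m+1}\,4^r\,e^{-\Lambda/2}\,\big(D_0/\|Y_I\|^2\big)^{d/2}.
$$

We sum this over $S$, first with $I$ fixed. The sum of $e^{-T\varphi_0/2}$ over the choices of base columns is at most

$$
q^{s-r}\,2^{0.55H}(1+e^{-6})^H\le q^{s-r}e^{0.39H}.
$$

The other $m$ columns can be chosen in at most $(2qs)^m$ ways, and

$$
\sum_{m\ge0}(2qs)^m(4d)^{2m}e^{-(\lambda-T)m/2}\le2 .
$$

On $\mathcal T$ we also have $q^s(D_0/\|Y\|^2)^{d/2}\le e^{-0.48H}$. Using (4.3) and summing over $I$, the total probability is at most

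$$
128\,d\,e^{-0.09H}\sum_{r\ge0}\big(4s\,q^{-\delta+o(1)}\big)^r=o(1).
$$

So we may assume that every $S$ satisfying (4.2) contains more than $(1-\epsilon)s$ true columns.

*Step 3: the loss.* With probability $1-o(1)$, for every $w\ge0$ and every set of $w$ wrong columns, the projection of $\zeta$ on the span of these columns and all true columns has squared norm at most

$$
2(s+w)+3(w+1)\log(4qs)\le3s+4w\log q .
$$

This follows from the $\chi^2$ bound and a union bound over at most $(2qs)^w$ sets. By Step 2, the vector $v=Zb-\nu$ lies in such a span with $w\le\epsilon s+m$. Hence

$$
\langle\zeta,v\rangle\le\tfrac14\|v\|^2+3s+4(\epsilon s+m)\log q .
$$

Substituting into (4.2) and using $\lambda=10\log q$ gives

$$
\tfrac14\|v\|^2+W\le4\epsilon\,\mathcal C+o(d)\le6\epsilon d.\qquad\square
$$

### 4.3 Lower Bounds, Sec. 2.2

**Proof of Theorem 2.3.** We first work with the box $[-2,2]^p$ and rescale at the end.

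*Step 1: the design.* Put $\rho=1/1000$, and let $\gamma$ be a large absolute constant, fixed in Step 3. Define

$$
a=(\epsilon d/H)^{1/2},\qquad A_0=20(d+H^2)^{1/2},\qquad\omega=d^{-A-12},
$$

$$
N_1=d^{4A+28},\qquad N_{j+1}=\lceil(1+20\gamma/a)N_j\rceil .
$$

There is one *code coefficient* for each column of $Z$. For a vector $b$ of code coefficients, let $\sigma_j$ be their sum over section $j$. For $j\le H$, let $t_j$ be their sum over the columns labeled 1 in section $j$.

For each $j\le H$ and each sign $\pm$ there are also $N_j$ *auxiliary coefficients*. Let $v_j^\pm$ be their sum divided by $\omega\sqrt{N_j}$. The following table defines the linear map $X$ and the mean $\mu$.

| Rows | Fitted value | Mean |
|---|---|---|
| $d$ code rows | $Zb$ | $\nu$ |
| one anchor row | $A_0\sigma_1$ | $A_0$ |
| balance rows, $2\le j\le s$ | $d^3(\sigma_j-\sigma_1)$ | $0$ |
| auxiliary rows $(j,\pm)$, $j\le H$ | $v_j^\pm\pm\gamma t_j$ | $(1+\rho)a$ |

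All remaining rows and columns are zero, as are the remaining entries of $\mu$, and we ignore them. The number of columns used is at most $2qs+2HN_H\le\exp(C_1d^{1/4})$, where $C_1$ depends only on $\epsilon$, $K$ and $A$.

Only the code rows have a mean that depends on the message. Also, $\mu=X\beta$ for a vector $\beta$ in the box. To see this, give the true columns coefficient one and choose equal auxiliary coefficients within each group so that $v_j^\pm=(1+\rho)a\mp\gamma\ell_j$.

Call $Z$ *admissible* if all its columns have squared norm at most $d$ and all its codewords have squared norm at most $200d$. By $\chi^2$ tail bounds, this has probability $1-o(1)$. For admissible $Z$, every message has $\|\mu\|^2\le CK^2d$.

*Step 2: the penalty.* For large $d$, the intervals

$$
I_j=\frac{\omega}{\sqrt{N_j}}\,[a-3\gamma,\ a+3\gamma],\qquad j\le H,
$$

are disjoint. Start from the parabola $\rho x^2/(2\omega^2)$, and replace it by its chord on each $I_j$ with $\ell_j=1$. Call the resulting convex function $g_\ell$, and put $f_\ell=\min\{\lambda,g_\ell\}\in\mathcal F_2$.

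For fixed code coefficients, each auxiliary row gives a separate minimization. Define

$$
\Phi_j(v)=N_j\,g_\ell\big(\omega|v|/\sqrt{N_j}\big),\qquad e_j(x)=\min_v\big\{\tfrac12(x-v)^2+\Phi_j(v)\big\}.
$$

We claim that the minimum for row $(j,\pm)$ equals $e_j(x)$, where $x=y_j^\pm\mp\gamma t_j$, provided $|x|\le d^{A+2}$.

Let $v$ attain the minimum defining $e_j(x)$. Then $|v|\le|x|$ and $|x-v|\le|x|$. The function $g_\ell(|\cdot|)$ has a supporting line at $\omega v/\sqrt{N_j}\in[-2,2]$ with slope $(x-v)/(\omega\sqrt{N_j})$. This slope has modulus at most one, because $\omega\sqrt{N_j}\ge d^{A+2}$.

The line is nonpositive at zero, so it is at most $2\le\lambda$ on $[-2,2]$. It therefore also supports $f_\ell(|\cdot|)$ on the box. Summing over the $N_j$ coefficients, any choice with total $v'$ costs at least $e_j(x)+\frac12(v'-v)^2$. Equal coefficients with total $v$ cost exactly $e_j(x)$. This proves the claim.

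*Step 3: the cost of a label.* Let $\xi_j^\pm$ be the noise in the auxiliary rows. Put $\bar y_j=(y_j^++y_j^-)/2$, $\delta_j=(\xi_j^+-\xi_j^-)/2$, and

$$
E_j(t)=e_j(y_j^+-\gamma t)+e_j(y_j^-+\gamma t)-2e_j(\bar y_j).
$$

The function $e_j$ is convex with 1-Lipschitz derivative, so $0\le E_j(t)\le(\delta_j-\gamma t)^2$.

On the interval $|x-(1+\rho)a|\le3\gamma$, the function $e_j$ is affine if $\ell_j=1$, and equals $\rho x^2/(2+2\rho)$ if $\ell_j=0$. Call $j$ *good* if both $|\xi_j^\pm|\le\gamma/4$, and *bad* otherwise. For good $j$ and $|t|\le2$,

$$
E_j(t)=(1-\ell_j)\,\frac{\rho}{1+\rho}\,(\delta_j-\gamma t)^2 . \tag{4.5}
$$

Put $\chi_j=\rho\delta_j^2+1\{j\text{ bad}\}\big((|\delta_j|+2\gamma)^2+T\big)$. Fix $\gamma$ so large that $E\chi_j\le\rho$ and $\rho\gamma^2/(16+16\rho)\ge T$. Then

$$
E_j(t)\ge T\quad\text{if }j\text{ is good},\ \ell_j=0\text{ and }t\in[1/2,2]. \tag{4.6}
$$

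We now work on the event that the conclusion of Lemma 5 holds, $\mathcal T$ holds, and:

- $Z$ is admissible;
- $\sum_j\chi_j\le H/500$;
- the noise is at most $\log d$ in absolute value in every row of the table;
- the noise in the anchor, balance and auxiliary rows has squared norm at most $2(s+2H)$.

Its probability is at least $1-Ce^{-cK^2}-o(1)$. Since $|t_j|\le2q$, the claim in Step 2 applies throughout the box on this event.

*Step 4: the global minimizer.* Put $Q_0=2\sum_je_j(\bar y_j)$. Then $Q_0\le\sum_j\bar y_j^2\le2\epsilon d$. After minimizing over the auxiliary coefficients, the objective is

$$
\tfrac12\|Y-Zb\|^2+W_0(b)+\sum_if_\ell(|b_i|)+\sum_{j\le H}E_j(t_j)+Q_0,
$$

where $W_0$ is half the residual sum of squares in the anchor and balance rows.

As a test point, give the first true column coefficient one. Give the true column of section $j\ge2$ the coefficient $1+\xi_j/d^3$, where $\xi_j$ is the noise in balance row $j$. The balance residuals then vanish. Let $n_b$ be the number of bad indices. By (4.5) and the definition of $\chi_j$, the objective at this point is at most

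$$
\tfrac12\|\zeta\|^2+\lambda s+H/400-Tn_b+Q_0\le15d+Q_0 . \tag{4.7}
$$

Let $\hat b$ be the code part of any global minimizer. By (4.7), $W_0(\hat b)\le15d$. Hence $\sigma_1\in[0.7,1.3]$ and $\max_j|\sigma_j-\sigma_1|=O(d^{-5/2})$.

Let $S$ be the set of code columns with $|\hat b_i|\ge\omega\sqrt{2\lambda/\rho}$. Each of these has penalty $\lambda$. The coefficients outside $S$ have total absolute value at most $d^{-10}$, so $S$ meets every section.

Set the coefficients outside $S$ to zero. Then adjust one coefficient of $S$ in each section so that all section sums equal $\sigma_1$, and call the result $b'$. We have $\|Z(b'-\hat b)\|=O(1/d)$, so the residual sum of squares in the code rows changes by $o(1)$.

Put

$$
W=W_0(\hat b)+\sum_{j\le H}E_j\big(t_j(\hat b)\big)+Tn_b .
$$

In every section counted by $\varphi(S)$, we have $t_j(\hat b)=\sigma_1+o(1)$. So (4.6) gives $W\ge T\varphi(S)$. Comparison with (4.7) shows that $S$, $b'$ and $W$ satisfy (4.2). By Lemma 5, $\|Zb'-\nu\|^2+W\le24\epsilon d$.

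In the other rows, the residual sum of squares is at most $2(W+Q_0)$ and the noise has squared norm $o(d)$. Thus $\|h_{f_\ell}-\mu\|^2\le C\epsilon d$ on our event.

*Step 5: conclusion.* Always $\|h_{f_\ell}-\mu\|\le\|y\|+\|\xi\|$, with norms taken over the rows in the table. So the squared loss has $L^2$ norm at most $CK^2d$. Averaging over $Z$, the message and the noise, the Cauchy–Schwarz inequality gives

$$
E\|h_{f_\ell}-\mu\|^2\le Cd\big(\epsilon+K^2e^{-cK^2}\big)+o(d).
$$

Choose $\epsilon$ and $K$ so that this is at most $d/(100C_0)$ for large $d$.

Let $\mathcal B(Z)$ be the Bayes risk for estimating $\mu$, given $Z$, under the uniform distribution on messages. The rows outside the code block carry no information about the message. Hence $E\,\mathcal B(Z)\ge d/32$ by Lemma 4. Also $\mathcal B(Z)\le d$, as is seen by estimating $\nu$ with $Y$. Inadmissible matrices therefore contribute $o(d)$ to this expectation. It follows that some admissible $Z$ satisfies

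$$
\mathcal B(Z)-C_0\,E\big(\|h_{f_\ell}-\mu\|^2\mid Z\big)\ge d/100 .
$$

For this design, every estimator $\hat\mu$ has $R(\hat\mu,\mu)\ge C_0R(h_{f_\ell},\mu)+d/100$ at some message.

Take $d=\lfloor c_1\min\{n,\log^4p\}\rfloor$, with $c_1$ small in terms of the fixed constants. Then the construction uses at most $n$ rows and $p$ columns, and all its means lie in $\Theta$.

Finally, multiply $X$ by $2/B$ and replace $f_\ell(x)$ by $f_\ell(2x/B)$. This changes the box to $[-B,B]^p$ and leaves the fitted values unchanged. The squared column norms were at most $2d^7$, so they are now at most $8d^7/n^6\le n$. $\square$

**Proof of Theorem 2.4.** Use the same code, anchor and balance rows, with no auxiliary rows or columns. For $j\le H$, multiply each column of section $j$ with label $e\in\{0,1\}$ by $q^{-4j-2e}$. Use the concave penalty

$$
f_\ell(x)=\lambda1\{x>0\}+T\sum_{i\le H:\ \ell_i=0}\min\{2xq^{-4i-2},1\}.
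$$

Take any box that contains $[-2q^{4H+2},2q^{4H+2}]^p$. We describe coefficients in their original units, so that a coefficient $b$ on one of the rescaled columns has penalty $f_\ell(|b|q^{4j+2e})$.

Put $n_j=\#\{i<j:\ell_i=0\}$ and $Q_0=T\sum_{j\le H}n_j\le TH^2$. In section $j\le H$:

- a coefficient with $|b|\ge1/(4q)$ costs at least $\lambda+Tn_j$;
- if $\ell_j=0$, a coefficient with $|b|\ge1/2$ on a column labeled 1 costs at least $\lambda+Tn_j+T$;
- a coefficient with $|b|\le2$ on the true column costs at most $\lambda+Tn_j+O(q^{-2})$.

In the other sections, a coefficient with $|b|\le2$ costs at most $\lambda+O(q^{-2})$.

Work on the event from Step 3 above, omitting the requirements on auxiliary rows. The test point of Step 4 has objective at most

$$
\tfrac12\|\zeta\|^2+\lambda s+Q_0+o(H)\le15(d+H^2).
$$

By the choice of $A_0$, any global minimizer again has $\sigma_1\in[0.7,1.3]$ and $\max_j|\sigma_j-\sigma_1|=O(d^{-5/2})$. In particular, every section contains a coefficient of size at least $1/(4q)$.

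Let $S$ be the support of the minimizer. Let $W$ be $W_0$ plus its total penalty, minus $\lambda|S|+Q_0$. The first two bounds above give $W\ge W_0+T\varphi(S)$. After the section sums are equalized, (4.2) holds. Lemma 5 then bounds the loss by $C\epsilon d$.

The averaging argument of Step 5 applies without change, with $C_0=1$ and $d=\lfloor c_1n\rfloor$. At most $2qs\le n^C$ columns are used. Multiplying $X$ by $d^{-3}$, and rescaling the penalty accordingly, brings the column norms below $\sqrt n$. The box must then have half-width at least $2d^3q^{4H+2}$, which is at most $\exp(C\sqrt n\log n)$. Hence $\mathcal R(\mathcal F_{\rm cv})\ge d/(100n)\ge c$. $\square$
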